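# A Short Proof of the Variance Imbalance Theorem for Open-World Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open-world semi-supervised learning, labeled classes tend to be embedded more compactly than novel ones. Wang et al. explained the effect of this imbalance with a theorem about K-Means on two spherical Gaussians. At moderate separation, shrinking the seen class lowers the accuracy on the novel class. At large separation, both accuracies exceed 95%. Their proof estimates derivatives of quotients of Gaussian integrals, partly by numerical simulation. We give a short proof built on one convex function, the mean absolute deviation of the data from the decision threshold. It covers the whole parameter range in every dimension, includes the passage to finite samples, and improves the error bound from 0.05 to 0.02.

## I. Introduction

Open-world semi-supervised learning assigns unlabeled instances to seen classes or to several novel classes, often by running K-Means on learned embeddings. Supervision reaches only the seen classes, so their variances are usually smaller. Wang et al. [1] designed their method OpenIMA around a theorem that describes what this imbalance does to K-Means.

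Their proof works with the two cluster centers as functions of a threshold $s$. Each center is a quotient of sums of Gaussian densities and distribution functions, and most of the effort goes into differentiating and bounding these quotients.

This work can be avoided. Let $T$ be the centered projection of the data on the line through the class means, and let $A(s)=\mathbb E|T-s|$. Then K-Means amounts to minimizing
$$s^2-A(s)^2 .$$
Our contributions all come from this formula:

- The effect of the seen-class variance is read off a derivative with two terms.
- One inequality for the error rate gives both the uniqueness of the threshold and the accuracy bound. No simulation is used, and the cluster centers are not assumed to be near the class means.
- The reduction to one dimension follows from the fact that a convex function on an interval is largest at an endpoint.

## II. Related Work

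We discuss the original proof first, and then earlier results on K-Means that are close to our argument.

### A. Variance Imbalance

The only earlier proof of the theorem that we know is in [1, Sec. VI]. We keep its outline: describe the threshold by an equation, and find the signs of two partial derivatives. The supporting steps differ. That proof reduces the dimension by considering expected centers, confines the threshold to a small interval around the midpoint of the class means, and checks one bound numerically. We use none of these steps and no lemma of [1].

### B. K-Means on Mixture Distributions

Optimal population centers are also called principal points. For a symmetric law on the line, Flury [2] described the symmetric pair of centers and its local optimality through the mean absolute deviation. Our use of $A(s)$ is that idea with a movable threshold. Yamamoto and Shinozaki [3], [4] studied the uniqueness and position of two principal points for location mixtures. Subspace theorems for elliptical laws and for mixtures of spherical laws appear in [5] and [6]. Our dimension reduction is a statement of this kind, and we prove it directly.

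Chaudhuri, Dasgupta and Vattani [7] analyzed a variant of 2-means whose boundary passes through the overall mean. Section V-F uses an orthogonal decomposition like theirs. Serov, Balanov and Bendory [8] quantified the bias of K-Means centers for equal variances. In contrast, the theorem here concerns how unequal variances move the boundary.

## III. Preliminary

### A. Problem Definition

The label $Y$ is uniform on $\{1,2\}$. Given $Y=j$, the embedding $X\in\mathbb R^d$ has law $\mathcal N(\boldsymbol\mu_j,\sigma_j^2I)$. Class 1 is seen, class 2 is novel, and $\sigma_1<\sigma_2$.

Given $N$ independent samples, K-Means with $K=2$ chooses centers that minimize the sample version of
$$W(\boldsymbol\theta_1,\boldsymbol\theta_2)=\mathbb E\min_j\|X-\boldsymbol\theta_j\|^2 .$$
Each point goes to its nearest center, with ties going to cluster 1. Clusters are aligned with classes by the numbering that classifies more samples correctly.

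The accuracy $ACC_j$ is the probability that a point of class $j$ goes to cluster $j$. Everything below also holds if $ACC_j$ is the corresponding fraction of the sample.

### B. Imbalance Rate and Separation Rate

**Definition 1** ([1]). The imbalance rate and the separation rate are
$$\gamma=\frac{\sigma_2}{\sigma_1},\qquad \alpha=\frac{\|\boldsymbol\mu_1-\boldsymbol\mu_2\|}{\sigma_1+\sigma_2}.$$

## IV. Methodology

### A. Theoretical Statement

**Theorem 1** ([1, Theorem 1]). *Let $1<\gamma<2$ and $\delta>0$. There is an $\overline N$, depending on $\delta$ and on the mixtures concerned, such that for every $N\ge\overline N$ the following hold with probability at least $1-\delta$.*

1. *If $1.5<\alpha<3$, then $ACC_2$ increases with $\sigma_1$. That is, of two given mixtures in this range that differ only in $\sigma_1$, the one with larger $\sigma_1$ has strictly larger $ACC_2$.*
2. *If $\alpha>3$, then $|1-ACC_1|<0.05$ and $|1-ACC_2|<0.05$.*

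**Interpretations.**

- The first point spells out "positively correlated" in the sense used in the proof in [1]. We also obtain a positive covariance when $\sigma_1$ is random.
- The analysis in [1] identifies the optimal centers with a fixed point of the population K-Means iteration on the line through the means. We show that there is exactly one such fixed point and that it is the global optimum. Section V-F extends the theorem to converged runs on the sample that are not optimal.

### B. Objective Function

Let $Z$ be standard normal, with density $\varphi$ and tail $Q(z)=\mathbb P(Z>z)$. We use four numerical facts:
$$\mathbb E|Z|<0.8,\qquad \max_z z\varphi(z)=\varphi(1)<\tfrac14,\qquad Q(0.69)<\tfrac14,\qquad Q(2.19)<0.02 .$$

From now on $1<\gamma<2$ and $\alpha>1.5$. Translating and rescaling the data changes neither the rates nor the accuracies. So we take $\boldsymbol\mu_1=-\boldsymbol e$ and $\boldsymbol\mu_2=\boldsymbol e$ for a unit vector $\boldsymbol e$. Then $\mathbb EX=0$ and
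$$\sigma_1+\sigma_2=\frac2\alpha,\qquad \sigma_1<\sigma_2<\frac4{3\alpha}<1. \tag{1}$$

Put $T=\boldsymbol e^\top X$ and define
$$A(s)=\mathbb E|T-s|,\qquad J(s)=s^2-A(s)^2,\qquad H(s)=\tfrac12J'(s)=s-A(s)A'(s).$$
Splitting at $T=s$ misclassifies class $j$ with probability $\varepsilon_j=Q(z_j)$, where $z_1=(1+s)/\sigma_1$ and $z_2=(1-s)/\sigma_2$. Since $A'=2\,\mathbb P(T<s)-1$, we have
$$A'=\varepsilon_2-\varepsilon_1,\qquad A''=\frac{\varphi(z_1)}{\sigma_1}+\frac{\varphi(z_2)}{\sigma_2}. \tag{2}$$

Note that $\frac12(|s+1|+|s-1|)=\max(1,|s|)$. Applying Jensen's inequality and the triangle inequality within each class therefore gives
$$1\le A(s)\le\max(1,|s|)+0.8/\alpha. \tag{3}$$

Finally, $\mathbb ET=0$ gives $\mathbb E(T-s)_+=(A-s)/2$ and $\mathbb E(s-T)_+=(A+s)/2$. Dividing by the probabilities $(1\mp A')/2$ yields
$$\mathbb E[T-s\mid T>s]=A-\frac{H}{1-A'},\qquad \mathbb E[s-T\mid T<s]=A+\frac{H}{1+A'}. \tag{4}$$
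So $s$ is midway between the two cluster means, and hence a fixed point of K-Means on the line, exactly when $H(s)=0$.

## V. Proof

### A. Proof Skeleton

Lemma 1 (Section V-D) shows that $H$ has a single zero $s^*$, with $|s^*|<1$ and $H'(s^*)>0$. It also bounds the errors at $s^*$. Lemma 2 (Section V-E) shows that $ACC_j\to1-\varepsilon_j(s^*)$ almost surely as $N\to\infty$.

A strict inequality between limits holds with probability at least $1-\delta$ for every large $N$. It is therefore enough to prove both points for the limiting accuracies.

### B. Proof of the First Point of Theorem 1

Fix the means and $\sigma_2$. The admissible values of $\sigma_1$ form an open interval, and $H$ is smooth in $(s,\sigma_1)$. The definition of $A$ and (2) give
$$\frac{\partial A}{\partial\sigma_1}=\tfrac12\,\mathbb E[Z\operatorname{sgn}(Z-z_1)]=\varphi(z_1),\qquad \frac{\partial A'}{\partial\sigma_1}=-\frac{1+s}{\sigma_1^2}\,\varphi(z_1).$$
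At $s=s^*$ we have $A'=s^*/A$, so
$$\frac{\partial H}{\partial\sigma_1}=\frac{\varphi(z_1)}{A}\left(\frac{A^2}{\sigma_1^2}(1+s^*)-s^*\right)>0,$$
because $A\ge1>\sigma_1$ and $1+s^*>0$.

Since $H'(s^*)>0$, the implicit function theorem gives $ds^*/d\sigma_1<0$. Hence the limiting accuracy $1-Q((1-s^*)/\sigma_2)$ is strictly increasing in $\sigma_1$. ∎

If $\sigma_1$ is drawn from a nondegenerate law on the admissible interval, its covariance with this increasing limit is positive. By bounded convergence, $\operatorname{Cov}(\sigma_1,ACC_2)>0$ for all large $N$.

### C. Proof of the Second Point of Theorem 1

Apply Lemma 1(b) with $b=0.02$. For $\alpha>3$,
$$g(0.02)=Q(0.735\alpha-0.012)<Q(2.19)<0.02 .$$
So both limiting errors are below $0.02$, and in particular below $0.05$. ∎

### D. Lemma 1 and Its Proof

**Lemma 1.** *Let $g(x)=Q\big(0.75\alpha(1-x)-0.6x\big)$.*

*(a) $H$ has exactly one zero $s^*$. It satisfies $|s^*|<1$ and $H'(s^*)>0$, and it is the unique minimizer of $J$.*

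*(b) If $0<b<\frac12$ and $g(b)<b$, then $\varepsilon_1(s^*)<b$ and $\varepsilon_2(s^*)<b$. The value $b=\frac14$ always qualifies.*

**Proof.** *Step 1: the zeros lie between the means.* For $z\ge0$, integration by parts gives
$$\mathbb E[(Z-z)^2;Z>z]\le\mathbb E[Z(Z-z);Z>z]=Q(z),$$
and so $\mathbb E[Z-z\mid Z>z]\le1$. If $s\ge1$, both class means are at most $s$. Applying this bound to each class gives
$$\mathbb E[T-s\mid T>s]\le\sigma_2<1\le A .$$
By (4), $H(s)>0$. In the same way, $H(s)<0$ for $s\le-1$. Thus $H$ has a zero, and all its zeros lie in $(-1,1)$.

*Step 2: the errors at a zero are small.* Let $s$ be any zero, and put $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$. Step 1 gives $\varepsilon<\frac12$. By (2) and (3),
$$|s|=A|A'|\le(1+0.8/\alpha)\,\varepsilon .$$
By (1), both $z_1$ and $z_2$ are then at least
$$0.75\alpha(1-|s|)\ge0.75\alpha(1-\varepsilon)-0.6\varepsilon .$$
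Hence
$$\varepsilon\le g(\varepsilon). \tag{5}$$

On $[0,\frac12]$ the argument of $Q$ in $g$ is affine and positive. So $g$ is convex there, and $g(\frac12)<\frac12$. If also $g(b)<b$, convexity gives $g(x)<x$ on all of $[b,\frac12]$, and (5) forces $\varepsilon<b$. The value $b=\frac14$ qualifies because $g(\frac14)<Q(0.69)<\frac14$.

*Step 3: the zero is unique.* At any zero we now have $|A'|<\frac14$ and $A<1.54$, and so $|s|<0.4$. By (2),
$$A''=\frac{z_1\varphi(z_1)}{1+s}+\frac{z_2\varphi(z_2)}{1-s}<\frac1{2(1-s^2)}<0.6 .$$
Therefore
$$H'=1-(A')^2-AA''>1-\tfrac1{16}-1.54\cdot0.6>0 .$$
A differentiable function with positive derivative at each of its zeros has at most one zero. So $J'=2H$ is negative to the left of $s^*$ and positive to the right. ∎

**Remark.** Step 2 replaces the assumption in [1] that the threshold is very close to the midpoint, which is used there in the form $z_2>1.1$. That form fails in part of the range. Indeed, $H(0)<0$ gives $s^*>0$, so $s^*=A(s^*)A'(s^*)\ge A'(0)$. As $(\alpha,\gamma)\to(1.5,2)$, the value $A'(0)$ tends to $Q(9/8)-Q(9/4)>0.11$, and so $z_2<1.01$ near that corner.

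### E. Lemma 2 and Its Proof

We use Pollard's consistency theorem [9] in the following form. Suppose that $\mathbb E\|X\|^2<\infty$ and that the population K-Means objective has a unique optimal set of centers for $K=1$ and for $K=2$. Then the sample-optimal pair of centers converges almost surely, up to order, to the population-optimal pair. For $K=1$ the unique optimum is always the mean.

**Lemma 2.** *Up to order, $W$ has the unique minimizer $(s^*\mp A(s^*))\boldsymbol e$. Moreover, $ACC_j\to1-\varepsilon_j(s^*)$ almost surely.*

**Proof.** Write any two centers as $\boldsymbol c\mp r\boldsymbol u$, with $r\ge0$ and $\|\boldsymbol u\|=1$. Put $s=\boldsymbol u^\top\boldsymbol c$ and $a=\mathbb E|\boldsymbol u^\top X-s|$. The squared distance from $\boldsymbol x$ to the nearer center is $\|\boldsymbol x-\boldsymbol c\|^2-2r|\boldsymbol u^\top\boldsymbol x-s|+r^2$. Taking expectations,
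$$W=\mathbb E\|X\|^2+\|\boldsymbol c-s\boldsymbol u\|^2+(r-a)^2+s^2-a^2. \tag{6}$$

With $t=\boldsymbol u^\top\boldsymbol e\in[-1,1]$, we have
$$a=\tfrac12\,\mathbb E|\sigma_1Z-t-s|+\tfrac12\,\mathbb E|\sigma_2Z+t-s| .$$
This is strictly convex in $t$, and it equals $A(\pm s)$ at $t=\pm1$. Hence
$$s^2-a^2\ge\min\{J(s),J(-s)\}\ge J(s^*),$$
and the first inequality is strict unless $\boldsymbol u=\pm\boldsymbol e$.

By (6), $W\ge\mathbb E\|X\|^2+J(s^*)$. Up to swapping the centers, equality holds exactly when $\boldsymbol u=\boldsymbol e$, $\boldsymbol c=s^*\boldsymbol e$ and $r=A(s^*)$. This proves the first claim.

By Pollard's theorem, the sample centers, suitably numbered, converge almost surely to this pair. For each $\rho>0$, their assignment rule eventually agrees with the split at $T=s^*$ on the set
$$\{\boldsymbol x:\ \|\boldsymbol x\|\le1/\rho,\ |\boldsymbol e^\top\boldsymbol x-s^*|\ge\rho\}.$$
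Under each class, the probability of this set tends to 1 as $\rho\to0$. So the accuracies converge to $1-\varepsilon_j(s^*)$; for sample fractions we also use the strong law of large numbers. Both limits exceed $\frac34$, so this numbering is eventually the aligned one. ∎

This completes the proof of Theorem 1.

### F. Extension to Runs That Are Not Optimal

The K-Means iteration stops once each center is the mean of its cluster, and such a pair need not be optimal. Some condition on the run is needed: for $d\ge2$, a hyperplane containing both class means is a population fixed point with $ACC_1=ACC_2=\frac12$. It is enough that the alignment of clusters with classes is better than chance.

**Proposition 1.** *Fix $\eta>0$. Theorem 1 holds simultaneously for all converged runs with $ACC_1+ACC_2\ge1+\eta$, with $\overline N$ depending also on $\eta$.*

**Proof.** We use the uniform law of large numbers for half-spaces [10, Secs. 2.4 and 2.6]. It says that, for integrable $f$, the sample mean of $f(X,Y)\mathbf 1\{X\in S\}$ converges almost surely to its expectation, uniformly over half-spaces $S$. Fix a sample sequence on which this holds for the class indicators and the coordinates of $X$.

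Take any sequence of such runs with $N\to\infty$. It suffices to find a subsequence along which the accuracies have the limits in Lemma 2.

Write cluster 2 as $\{\boldsymbol u_N^\top\boldsymbol x>s_N\}$ with $\|\boldsymbol u_N\|=1$. Both accuracies are at least $\eta$, so $s_N$ is bounded. Pass to a subsequence with $(\boldsymbol u_N,s_N)\to(\boldsymbol u,s)$. By the uniform law, the centers converge to the population means of $S=\{\boldsymbol u^\top\boldsymbol x>s\}$ and of its complement. So this split is a population fixed point, and its accuracies satisfy $a_1+a_2\ge1+\eta$.

Since $\mathbb EX=0$, both limiting centers are multiples of $\boldsymbol m=\mathbb E[X;X\in S]$. Their difference is nonzero and parallel to $\boldsymbol u$, so $\boldsymbol m$ is parallel to $\boldsymbol u$. Let $\perp$ denote the component orthogonal to $\boldsymbol u$. Within each class, $X_\perp$ is independent of $\boldsymbol u^\top X$. Therefore
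$$0=\boldsymbol m_\perp=\tfrac12(a_1+a_2-1)\,\boldsymbol e_\perp ,$$
which gives $\boldsymbol u=\pm\boldsymbol e$. By (4) and Lemma 1, the split is at $T=s^*$. The choice $\boldsymbol u=-\boldsymbol e$ would give $a_1+a_2<\frac12$. Hence $\boldsymbol u=\boldsymbol e$ and $a_j=1-\varepsilon_j(s^*)$. ∎

## VI. Conclusion

Writing the K-Means objective as $s^2-A(s)^2$ reduces the variance imbalance theorem of Wang et al. to two convexity arguments and the signs of two short derivatives. The same proof gives the first point for every $\alpha>1.5$, and the second point with $0.02$ in place of $0.05$.
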